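# INTRINSICALLY LOCALIZED FRAMES HAVE THE SPARSENESS OF AN ORTHONORMAL BASIS, WHATEVER THEIR SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare sparse expansions in a redundant frame with expansions in a basis. The frame is indexed by a separated subset of $\mathbb R^d$, and its Gram matrix decays at a rate $s>d$. We prove that there is an orthonormal basis in which every signal has, up to constants, the same $\ell^\tau$ sparseness as its sparsest frame expansion, for all $d/s<\tau\le2$. The constants, which are not explicit, depend on $\tau$, the frame bounds and the localization data, but not on the number of atoms. This gives a positive answer to the finite dimensional $P_\lambda$ problem for projections with such decay. As a further consequence, the holomorphic sections of the powers of a positive line bundle over a compact complex manifold have uniformly bounded orthonormal bases, and so does the Hardy space of the unit ball in every dimension.

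*Sparse representation, localized frame, orthonormal basis, complemented subspace, K-theory, homogeneous polynomial.*

## 1. Introduction

A redundant dictionary is used in the hope that it gives sparser expansions than a basis, and the price is that these expansions must be searched for. For some frames no search is needed, because the canonical coefficients are already nearly the sparsest. One may then wonder whether redundancy has gained anything.

Let $\mathbf D=\{g_k\}_{k\in K}$ be a **frame** with bounds $A,B$ for a Hilbert space $\mathcal H$, and let $\widetilde{\mathbf D}=\{\tilde g_k\}$ be its canonical dual. We identify a system of vectors with its synthesis operator and put

$$\|x\|_\tau:=\sum_k|x_k|^\tau,\qquad |y|_{\tau,\mathbf D}:=\inf\{\|x\|_\tau:\ x\in\ell^2,\ y=\mathbf Dx\}.$$

The frame is **intrinsically localized** if $K\subset\mathbb R^d$ and

$$\inf_{k\ne l}|k-l|\ge\delta_0>0,\qquad |\langle g_k,g_l\rangle|\le C_0(1+|k-l|)^{-s}. \tag{1}$$

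We ask two questions.

1/ Does every such frame measure sparseness as some orthonormal basis does?

2/ For finite frames, where only the constants matter, is this true independently of the number of atoms?

Gribonval and Nielsen [16, Section 3], using Gröchenig's theory [17], show that a frame which is localized *with respect to a Riesz basis* has the sparseness classes of that basis. They attribute the good behavior of classical frames to their closeness to an orthonormal basis, and they leave open whether (1) alone provides a basis. Condition (1) with $s>d$ does pass to the dual frame [15]. However, it need not provide a basis whose elements each sit at one position. For a Gaussian Gabor frame, with the time-frequency distance and large $s$, this is excluded by [19], and the obstruction is topological [26].

Sparseness does not require positions. For instance, Wilson bases have the same sparseness classes as Gabor frames [14], although their elements have several peaks (see also [9]). What matters is that the change of coordinates be a sparse matrix, as in the notion of sparsity equivalence of [24]. For general localized frames it is known that the redundancy can be lowered to $1+\varepsilon$, with bounds that depend on $\varepsilon$ [4].

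Our main result answers both questions. For a matrix $T$, let $[T]_\tau$ be the supremum of $\|\cdot\|_\tau$ over all its rows and columns.

**Theorem 1.** *Let $\mathbf D$ be a frame with bounds $A,B$ for a real or complex Hilbert space of finite or infinite dimension. Assume (1) with $s>d$. Then there is an orthonormal basis $\mathbf B$ such that*

$$[\mathbf D^\star\mathbf B]_\tau+[\widetilde{\mathbf D}^\star\mathbf B]_\tau\le C_\tau,\qquad d/s<\tau\le1, \tag{2}$$

*and, for every $y\in\mathcal H$ and $d/s<\tau\le2$,*

$$|y|_{\tau,\mathbf D}\le\|\widetilde{\mathbf D}^\star y\|_\tau\le C_\tau\|\mathbf B^\star y\|_\tau\le C_\tau^2\,|y|_{\tau,\mathbf D}. \tag{3}$$

*The constant $C_\tau$ depends only on $\tau,d,s,\delta_0,C_0,A,B$.*

In infinite dimension the proof is a short application of Pełczyński's decomposition method [29]. The substance of the theorem is the finite case, where there is no room for infinitely many copies of the space. That case is a strong form, for localized projections, of the finite dimensional $P_\lambda$ problem: is the range of a projection of norm $\lambda$ on $\ell^1_m$ within a distance $C(\lambda)$ of some $\ell^1_N$? Zippin [34] proved this for $\lambda$ close to one. The closest precedent is Bourgain's theorem [7] that spaces of homogeneous polynomials on the complex ball are uniformly isomorphic to $\ell^\infty_N$. Theorem 1 uses no algebraic structure or symmetry, and its isomorphism is unitary. Unitarity gives the following consequence.

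**Theorem 2.** *Let $\mathcal L$ be a holomorphic line bundle with a smooth, positively curved Hermitian metric over a compact complex manifold $M$. There is a constant $C$ such that every space $H^0(M,\mathcal L^k)$ has an orthonormal basis of sections bounded by $C$. In particular, in each dimension the Hardy space $H^2$ of the unit ball has a uniformly bounded orthonormal basis of homogeneous polynomials.*

Bourgain constructed such bases for the balls of $\mathbb C^2$ [6] and $\mathbb C^3$ [8]. For general $M$, Shiffman [32] obtained a positive proportion of a basis, and Marzo and Ortega-Cerdà [28] obtained any proportion less than one. We know of no earlier proof of the full statement.

The paper is organized as follows. Section 2 reduces Theorem 1 to a statement on projections and settles the infinite case. Section 3 packs an arbitrary finite index set into a cube of comparable volume. Section 4 shows that the topological invariants of a projection on a cube can be carried by coarser and coarser cubes, whose total volume is halved at each step. Section 5 sums this geometric series, which replaces Pełczyński's infinite sum. Applications, including Theorem 2, are in Section 6.

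## 2. Sparse matrices and equivalent projections

To keep track of uniformity we work with families of matrices, indexed by an arbitrary set $I$. All bounds are uniform in $i\in I$, and we often omit this index. Projections are orthogonal unless stated otherwise.

### 2.1. Sparse equivalence

Fix $s>d$.

**Definition 1.** A family $(T_i)$ is **sparse** if $\sup_i[T_i]_\tau<\infty$ for every $\tau\in(d/s,1]$. For sparse families of projections, we write $P\approx Q$ if there is a sparse family $V$ with $V^\star V=P$ and $VV^\star=Q$.

Since $[ST]_\tau\le[S]_\tau[T]_\tau$ for $\tau\le1$, this is an equivalence relation. It is unaffected by relabeling coordinates or adding zero rows and columns. Any number of members of a family of equivalences may be added directly, because $[\bigoplus T_j]_\tau=\sup_j[T_j]_\tau$. A family of projections of bounded matrix size is equivalent to a family of identity matrices. Finally, the block row $V=(Q,\ 1-Q)$ gives

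$$Q\oplus(1-Q)\approx\mathrm{Id}. \tag{4}$$

### 2.2. Localized matrices

A family of matrices on $\mathbb Z^d$ is **$s$-localized** if $|T_i(k,l)|\le C(1+|k-l|)^{-s}$. It is **rapidly localized** if this holds for every exponent. The $s$-localized families form a $\star$-algebra of sparse families. A rapidly localized family on a lattice of any dimension is sparse.

We use Jaffard's theorem [20] in its norm-controlled form [18]: *if $(T_i)$ is $s$-localized, $s>d$, and the inverses are uniformly bounded on $\ell^2$, then $(T_i^{-1})$ is $s$-localized.* By Cauchy's formula, $F(T_i)$ is then $s$-localized whenever the $T_i$ are self-adjoint with spectra in a fixed compact set near which $F$ is holomorphic. The same holds for matrices with a fixed number of components per site, by interleaving the components.

**Theorem 3.** *Every $s$-localized family of projections on $\ell^2(\mathbb Z^d)$, with $s>d$, is equivalent to a family of identity matrices. For real projections the equivalence can be taken real.*

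*Proof of Theorem 1 from Theorem 3.* Take for $I$ the set of all Gram matrices $G=\mathbf D^\star\mathbf D$ of frames with the given constants. After dilating $K$ and taking integer parts, we may assume $K\subset\mathbb Z^d$. Extend $G$ by zero. Its spectrum lies in $\{0\}\cup[A,B]$. Hence its range projection $P$, its square root $G^{1/2}$, and the pseudo-inverse $G^{-1/2}$ of that square root are $s$-localized.

Theorem 3 gives a sparse family of isometries $U$ with $UU^\star=P$. Then $\mathbf B:=\mathbf DG^{-1/2}U$ is an orthonormal basis, and

$$\mathbf D^\star\mathbf B=G^{1/2}U,\qquad \widetilde{\mathbf D}^\star\mathbf B=G^{-1/2}U.$$

This proves (2). These matrices and their adjoints are therefore bounded on $\ell^\tau$, by subadditivity when $d/s<\tau\le1$ and by Schur's test when $1\le\tau\le2$. Now (3) follows from $\widetilde{\mathbf D}^\star y=(\widetilde{\mathbf D}^\star\mathbf B)\mathbf B^\star y$ and from $\mathbf B^\star y=(\mathbf B^\star\mathbf D)x$ for $y=\mathbf Dx$. □

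### 2.3. Two reductions, and the infinite case

We write $1_S$ for the coordinate projection onto a set $S$.

**Lemma 1.** *Let $(P_i)$ be an $s$-localized family of projections. There are $\kappa>0$ and a rapidly localized family of projections $P'\approx P$ such that $P_i'$ is supported in $K_i\times K_i$, where $K_i:=\{k:P_i(k,k)\ge\kappa\}$.*

*Proof.* Choose $\kappa$ so that $\sum_v\min(\kappa,C(1+|v|)^{-s})\le1/900$. Let $F$ be the complement of $K_i$. On $F\times F$ the entries of $P$ are smaller than $\kappa$ in modulus, so Schur's test gives $\|P1_F\|^2=\|1_FP1_F\|\le1/900$.

Let $H$ be $1_{K_i}P1_{K_i}$ truncated to a sufficiently wide fixed band around the diagonal. Then $\|H-P\|\le1/10$. Let $P'$ be the spectral projection of $H$ for the part of its spectrum near $1$. It is rapidly localized, it has the required support, and $\|P-P'\|\le1/5$. The equivalence is given by

$$V=P'P\big(1-(P-P')^2\big)^{-1/2}.\qquad\square$$

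**Lemma 2.** *Let $(P_i)$ be an $s$-localized (resp. rapidly localized) family of projections, with $P_i(k,k)\ge\kappa>0$ on sets $G_i$. There are $c>0$, subsets $S_i\subset G_i$ with $\#S_i\ge c\,\#G_i$, and an $s$-localized (resp. rapidly localized) family of projections $P^1\le P$, such that $P\approx P^1\oplus\mathrm{Id}_S$.*

*Proof.* Let $S_i$ be a largest intersection of $G_i$ with a coset of $R\mathbb Z^d$. For a large fixed $R$, the off-diagonal absolute row sums of $1_SP1_S$ are at most $\kappa/2$. Hence $W:=1_SP1_S+1-1_S\ge\kappa/2$. The matrix $V=P1_SW^{-1/2}$ has the same kind of localization as $P$, and it satisfies $V^\star V=1_S$ and $VV^\star\le P$. Take $P^1=P-VV^\star$. □

*Proof of Theorem 3 when the sets $K_i$ of Lemma 1 are infinite.* Lemma 2 gives $P\approx P^1\oplus\mathrm{Id}_\infty$. By (4), $\mathrm{Id}_\infty$ is equivalent to a sum of infinitely many copies of $P^1$ and of $1-P^1$. Adding one more copy of $P^1$ only relabels this sum. Hence $P\approx\mathrm{Id}_\infty$. □

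All the constructions of this section preserve real entries.

## 3. Packing an index set into a cube

A finite index set may be far smaller than any cube that contains it. We remedy this by raising the dimension. The proof applies the local lemma scale by scale, as Leighton, Maggs and Rao do for routing [25]. See also the embeddings of Krauthgamer and Lee [23].

**Lemma 3.** *Let $n=12d$. For every finite nonempty $K\subset\mathbb Z^d$ there are a power of two $L$ with $L^n\le2^n\#K$ and a map $\phi:K\to\{0,\dots,L-1\}^n$ which is $C$-Lipschitz and at most $C$-to-one. Here $C$ depends only on $d$.*

*Proof.* Let $L$ be the least power of two with $L^n\ge\#K$. We first map into $(\mathbb R/L\mathbb Z)^n$. For a power of two $r\le L$, say that $\phi$ has *density $\rho$ at scale $r$* if every half-open grid cube of side $r$ has at most $\rho r^n$ preimages. The constant map has density $1$ at scale $L$.

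Suppose that $\phi$ has density $\rho\in[1,2]$ at scale $r$. Let $r'$ be the power of two in $[\sqrt r,2\sqrt r)$. We claim that if $r\ge r_*(d)$, there is a $(C/r)$-Lipschitz map $\psi$ such that $\phi+\psi$ has density $\rho(1+2/r)^{n+1}$ at scale $r'$.

Put $a=r^2$ and $R=r^3$. Fix a Lipschitz function $\eta:\mathbb R^d\to[0,1]$, equal to one on $[0,1]^d$ and to zero outside $(-1,2)^d$. Take independent uniform vectors $\theta_c\in[0,1]^n$, $c\in\mathbb Z^d$, and define coordinatewise

$$\psi(k)=2a\,\operatorname{dist}\Big(\sum_c\eta(k/R-c)\,\theta_c,\ \mathbb Z\Big).$$

This map is $(C/r)$-Lipschitz. One coefficient in the sum equals one, so $\psi(k)$ is uniform on $[0,a]^n$.

Fix a grid cube of side $r'$, and let $Z$ be its number of preimages under $\phi+\psi$. Lift the points $\phi(k)$ periodically to $\mathbb R^n$. A cube of side $a$ contains at most $\rho(a+2r)^n$ of them, counted with multiplicity. Therefore

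$$\mathbb EZ\le\mu:=\rho(1+2/r)^n(r')^n,\qquad \mu\ge r^{6d}.$$

Write $Z=\sum_cZ_c$, where $Z_c\le R^d$ counts the preimages in $R(c+[0,1)^d)$. The $Z_c$ are independent within each of the $\chi=3^d$ classes of $c$ modulo $3$. Put $u=1/(\chi rR^d)$. Hölder's inequality over the classes, together with $e^t\le1+t+t^2$ on $[0,1]$, gives $\mathbb Ee^{uZ}\le\exp(u(1+1/r)\mu)$. Hence

$$\mathbb P\big(Z>(1+2/r)\mu\big)\le e^{-u\mu/r}\le e^{-r/\chi}.$$

At most $2(4a)^n$ points can reach the given cube, and each of them involves at most $3^d$ of the vectors $\theta_c$. Each $\theta_c$ affects at most $(3R)^d$ points, and each point can reach at most $(3a)^n$ cubes. So each bad event shares variables with at most $r^{C}$ others.

The local lemma [1] says that finitely many events of probability at most $p$, each sharing variables with at most $N$ others, can all be avoided if $ep(N+1)\le1$. This proves the claim.

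Iterate until $r<r_*$. The scales used are distinct powers of two, so the sum of their reciprocals is at most $2/r_*$. For large $r_*$ the density stays below $2$, and the total Lipschitz constant is bounded. Each unit grid cube now has at most $2r_*^n$ preimages. To finish, apply $t\mapsto\lfloor\operatorname{dist}(t,L\mathbb Z)\rfloor$ to each coordinate. □

## 4. Stable classes of periodic projections

In this section $n\ge1$ is fixed. Scalars are complex until Section 4.4. Recall that two projections over a unital algebra have the same class in $K_0$ exactly when they become equivalent, by a partial isometry, after the same identity matrix is added to both.

### 4.1. Some notation

A **system of tori** is a set $I$ with sides $L_i=2^{\ell_i}$, $\ell_i\ge0$. Put

$$X=\bigsqcup_i\mathbb Z^n/L_i\mathbb Z^n,\qquad T=\bigsqcup_i\mathbb R^n/L_i\mathbb Z^n.$$

Let $\mathcal A^\infty(I)$ be the algebra of rapidly localized families $(a_i)$ on $\mathbb Z^n$ such that $a_i$ commutes with translations by $L_i\mathbb Z^n$. Its norm closure is the crossed product $\mathcal A(I)=\ell^\infty(X)\rtimes\mathbb Z^n$.

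By approximation and the functional calculus of Section 2.2, every projection over $\mathcal A$ is equivalent to one over $\mathcal A^\infty$. Equivalences between projections $p,p'$ over $\mathcal A^\infty$ can also be realized over $\mathcal A^\infty$. Indeed, approximate the partial isometry by an element $w=p'wp$ over $\mathcal A^\infty$ and take $w(w^\star w+1-p)^{-1/2}$.

The action on periodic sequences gives $\star$-homomorphisms into finite matrices,

$$\pi_i(a)(x,y)=\sum_{v\in L_i\mathbb Z^n}a_i(x,y+v),\qquad x,y\in\mathbb Z^n/L_i\mathbb Z^n.$$

For $a$ over $\mathcal A^\infty$ the family $(\pi_i(a))$ is sparse. Equivalences over $\mathcal A^\infty$ therefore yield equivalences $\approx$.

We use three operations on classes.

- Classes restrict to subsystems. A class is **null** if its restriction to each single torus is zero. It need not be zero itself, since the equivalences on the single tori need not be uniform.
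- A bounded function $\Delta:X\to\mathbb Z$ defines a **diagonal class** $[\Delta]$, by additive extension of the classes $[1_S]$.
- If all $L_i\ge2$, let $I'$ be the system with the sides halved. Moving each site $x$ to $2x$ defines a homomorphism $\sigma:\mathcal A(I')\to\mathcal A(I)$. On finite matrices, $\sigma$ only relabels coordinates and adds zeros.

Let $\Omega(I)$ be the spectrum of the algebra of bounded functions on $T$ that are uniformly continuous, uniformly in $i$. It is a compact bundle over $\mathbb R^n/\mathbb Z^n$ whose fiber is the Stone–Čech compactification of $X$. The dilation $t\mapsto2t$ induces a homeomorphism $h:\Omega(I')\to\Omega(I)$.

### 4.2. Classes and bounded cocycles

We use Connes' Thom isomorphism [11]: *for a continuous action of $\mathbb R^n$ on a $C^*$-algebra $\mathcal B$, one has $K_*(\mathcal B\rtimes\mathbb R^n)\cong K_{*+n}(\mathcal B)$, naturally for equivariant homomorphisms.* To follow the effect of dilations we realize it by a deformation, as in [13].

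**Lemma 4.** *There is an isomorphism $\Phi:K_0(\mathcal A(I))\to K^n(\Omega(I))$ which commutes with restrictions and has the following properties.*

1. *$h^*\Phi\sigma_*=\Phi$.*
2. *Up to a fixed sign, $\Phi[1_S]$ is the class carrying a Bott generator on each open cell $x+(0,1)^n$, $x\in S$.*

*Proof.* Let $\mathcal E=C([0,1]\times\Omega)\rtimes\mathbb R^n$, where $v$ acts at the parameter $\hbar\in[0,1]$ by translation by $\hbar v$. On kernels the product is

$$(ab)(\hbar,t,v)=\int a(\hbar,t,w)\,b(\hbar,t-\hbar w,v-w)\,dw.$$

Evaluation at any $\hbar$ is equivariant and induces an isomorphism on the K-theory of the coefficient algebra. By Connes' theorem it does so for $\mathcal E$.

The fiber at $0$ is $C_0(\Omega\times\widehat{\mathbb R}^n)$, whose $K_0$ is $K^n(\Omega)$. The fiber at $1$ is generated by families of periodic integral operators on $L^2(\mathbb R^n)$ with bounded, uniformly continuous kernels supported in a band. Cutting $\mathbb R^n$ into unit cells identifies it with $\mathcal A\otimes\mathcal K$, where $\mathcal K$ denotes the compact operators on $L^2((0,1)^n)$. The two evaluations define $\Phi$, and they commute with restrictions.

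The map $a\mapsto2^na(\hbar,2t,2v)$ is an isomorphism $\mathcal E(I)\to\mathcal E(I')$. At $0$ it is $h^*$ combined with a dilation of $\widehat{\mathbb R}^n$, and that dilation acts trivially on K-theory. At $1$ its inverse takes a matrix acting on the indicators of the unit cells to the same matrix acting on the normalized indicators of $2x+[0,2)^n$. A partial isometry in $\mathcal A(I)\otimes\mathcal K$ takes these functions to the indicators of $2x+[0,1)^n$. The induced map is thus $\sigma_*$, which proves 1.

Let $Y=(0,1)^n$. The kernels supported in $\{t\in Y,\ t-\hbar v\in Y\}$ generate the algebra of the tangent groupoid of $Y$. Placing a copy of such a kernel in each cell $x+Y$, $x\in S$, defines a homomorphism from that algebra into $\mathcal E$. For the tangent groupoid, the passage from $\hbar=0$ to $\hbar=1$ is the analytic index [12, II.5]. It sends the Bott generator of $T^*Y$ to plus or minus the class of a rank one projection. This proves 2. □

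Give each torus its unit cubical cell structure, with coboundary $\delta$. A cochain on $T$ is *bounded* if its values are bounded uniformly over all tori. Let

$$V^k=\frac{\text{bounded real }k\text{-cocycles}}{\delta(\text{bounded real }(k-1)\text{-cochains})},$$

and let $H^k\subset V^k$ consist of the classes whose restriction to each torus is integral.

Dilation maps a $k$-face onto a union of $2^k$ faces. Summing over these defines a cochain map $\Sigma$ from $I$ to $I'$, and

$$\|\Sigma z\|_\infty\le2^k\|z\|_\infty\qquad\text{in degree }k. \tag{5}$$

**Lemma 5.** *The Chern character is an isomorphism from $K^n(\Omega)$ onto $\bigoplus_{k\equiv n\ (2)}H^k$. It commutes with restrictions, turns $h^*$ into $\Sigma$, and sends $\Phi[\Delta]$ to the $n$-cochain $\pm\Delta$.*

*Proof.* We begin with a rounding argument of the kind used in [10]. On one torus, a real $k$-cocycle can be written

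$$w=\sum_{\#J=k}t_J\eta_J+\delta c,\qquad J\subset\{1,\dots,n\}.$$

Here $\eta_J$ equals one on the faces $x+[0,1]^J$ with $x_j\equiv0$ for all $j\in J$, and zero elsewhere. The $\eta_J$ form a basis of the integral cohomology. Rounding the numbers $t_J$ and the values of $c$ gives an integer cocycle within $2n+1$ of $w$. If the class of $w$ is integral, the difference is the coboundary of a cochain bounded by one. Hence every element of $H^k$ has a bounded integer representative.

Next suppose that an integer cocycle $z$ equals $\delta a$, with $a$ real and bounded. The cohomology of a torus has no torsion, so $z=\delta b$ for some integer cochain $b$. Round the cocycle $a-b$ to an integer cocycle $w'$. Then $b+w'$ is a bounded integer primitive of $z$. Thus $H^k$ is the cohomology of the bounded *integer* cochains. It has no torsion, since it lies in $V^k$.

Filter $\Omega$ by the preimages $\Omega^k$ of the skeleta of $\mathbb R^n/\mathbb Z^n$. The set $\Omega^k\setminus\Omega^{k-1}$ is the product of $(0,1)^k$ with the Stone–Čech compactification of the set of $k$-faces of $T$. Its compactly supported Čech cohomology is the group of bounded integer $k$-cochains, placed in degree $k$. Its K-theory is the same group, in the parity of $k$.

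Restriction to the single tori is injective on cochains. It therefore identifies the boundary maps with $\delta$ and the map induced by $h$ with $\Sigma$. In particular,

$$\check H^k(\Omega;\mathbb Z)=H^k,\qquad \check H^k(\Omega;\mathbb Q)=H^k\otimes\mathbb Q\subset V^k.$$

We now follow Atiyah and Hirzebruch [3]. The Chern character, which is natural on compact pairs [21], maps the K-theory spectral sequence of this finite filtration to that of rational cohomology. It is injective on the second page, and the rational sequence degenerates there. So the K-theory sequence degenerates as well. Consequently the Chern character is injective, and every element of $H^k$ is the lowest term of some Chern character.

Chern characters on a torus are integral. Hence all the terms of a Chern character on $\Omega$ belong to the groups $H^k$, and surjectivity follows by downward induction on $k$. The last assertion is Lemma 4(2). □

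### 4.3. Division and cancellation

Put $q=2^{n-1}$. The **tower** over $I$ is the system

$$\widehat I=\{(i,j):0\le j\le\ell_i\},\qquad\text{with sides }2^{-j}L_i.$$

For a class $\beta$ on $\widehat I$, let $\beta_j$ be its restriction to level $j$. Let $\beta^+$ and $\beta^-$ be its restrictions to $\{j<\ell_i\}$ and $\{j>0\}$. The second of these systems is the first with its sides halved.

**Proposition 1.** *Let $\alpha\in K_0(\mathcal A(I))$ be null. There are a diagonal class $[\Delta]$ and a class $\beta\in K_0(\mathcal A(\widehat I))$ such that*

$$\beta_0=\alpha-[\Delta],\qquad \beta^+=q\,\sigma_*\beta^-. \tag{6}$$

*Proof.* Represent the Chern character of $\Phi\alpha$ by bounded integer cocycles $z^k$. Choose $\Delta$ to account for $z^n$. For $k<n$, define on the torus $(i,j)$

$$z^k_{i,j}=q^{-j}\,\Sigma^jz^k_i.$$

Since $2^k\le q$, inequality (5) bounds these cocycles uniformly in both $i$ and $j$. Since $\alpha$ is null, they are exact on every torus, so their classes there are integral. By Lemma 5 they define a class $\beta$ with $\beta_0=\alpha-[\Delta]$.

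The identity $\Sigma z^k_{i,j}=qz^k_{i,j+1}$ gives

$$h^*\Phi\beta^+=q\,\Phi\beta^-=h^*\Phi(q\,\sigma_*\beta^-).$$

Both $h^*$ and $\Phi$ are isomorphisms, and (6) follows. □

The point is that $\beta$ is a single class on the whole tower. Its representatives and the equivalences expressing (6) thus obey the same bounds at every level.

Equality in $K_0$ allows an uncontrolled number of added coordinates per site. We reduce that number by Rieffel's method [31]. If all $L_i\ge2^J$, let $e_J$ be the coordinate projection onto $2^J\mathbb Z^n$.

**Lemma 6.** *If $[p]=[p']$ in $K_0(\mathcal A(I))$, then $p\oplus e_J^{\oplus(2n+2)}$ and $p'\oplus e_J^{\oplus(2n+2)}$ are equivalent.*

*Proof.* The unit is equivalent to $2^{Jn}$ copies of $e_J$. So $p$ and $p'$ become equivalent after some number of copies of $e_J$ is added.

The corner $e_J\mathcal Ae_J$ is the algebra of the system with sides $2^{-J}L_i$. An algebra $\ell^\infty$ has topological stable rank one. A crossed product by $\mathbb Z$ raises this rank by at most one, and the Bass stable rank does not exceed it [30]. The corner therefore has Bass stable rank at most $n+1$.

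Warfield's theorem [33] states: *if $\operatorname{End}(W)$ has Bass stable rank at most $m$, if $U\oplus W\cong U'\oplus W$, and if $W^m$ is a direct summand of $U$, then $U\cong U'$.* Apply it with $W=e_J\mathcal A$ to remove the surplus copies one at a time. □

### 4.4. Real scalars

Both results also hold for the algebra $\mathcal A_{\mathbb R}$ of real matrices.

For Lemma 6, note that if $(a_j+ib_j)_{j\le m}$ generates the unit left ideal of the complex algebra, then $(a_j,b_j)_{j\le m}$ generates that of the real algebra. The real stable ranks are thus at most $2n+2$, and the same proof applies.

For Proposition 1, we first show that complexification $\mathsf c$ is injective on null classes. A real homomorphism which induces an isomorphism in complex K-theory also induces one in real K-theory [22]. Using real kernels in Lemma 4, and Real Bott periodicity [2], we obtain $K_0(\mathcal A_{\mathbb R})\cong KO^n(\Omega)$.

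The second page of the spectral sequence now consists of groups $H^k$ and of cohomology groups with coefficients in $\mathbb Z/2$. On the former, $\mathsf c$ is multiplication by one or two, so it is injective. On the latter, restriction to the single tori is injective, because every cochain modulo two is bounded. The complex sequence of $\Omega$ degenerates. So does the real sequence of a torus, which is stably a wedge of spheres. Hence the real sequence of $\Omega$ degenerates, and $\mathsf c$ together with the restrictions is injective on $KO^n(\Omega)$.

Now let $\alpha$ be a real null class. By Lemma 5 there is a complex null class $\gamma$ with $2\gamma=\mathsf c\alpha$. The complex group has no torsion, so $\gamma$ equals its conjugate. Its realification $\mathsf r\gamma$ is null, and $\mathsf{cr}\gamma=\gamma+\bar\gamma=\mathsf c\alpha$. Therefore $\alpha=\mathsf r\gamma$. Applying $\mathsf r$ to (6) for $\gamma$ gives (6) for $\alpha$.

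## 5. Sparse bases in finite dimension

The next proposition is the main step. Its first part is a finite form of the decomposition method, in the spirit of [5, 7].

**Proposition 2.** *Let $(P_i)$ be a rapidly localized family of real or complex projections on the cubes $\{0,\dots,L_i-1\}^n$, with a fixed number of components per site and with $L_i$ powers of two. For every $\varepsilon>0$ there are integers $a_i\le\varepsilon L_i^n$ and $b_i$ such that*

$$P_i\oplus\mathrm{Id}_{a_i}\approx\mathrm{Id}_{b_i}.$$

*Proof.* Repeat each $P_i$ periodically as a block diagonal matrix. This gives a projection $P$ over $\mathcal A^\infty(I)$ with $\pi_i(P)=P_i$. On a single torus it is equivalent to a diagonal projection of the same rank. Hence $[P]$ differs from a diagonal class by a null class.

Proposition 1 gives $[P]=[\Delta]+\beta_0$ with $\beta^+=q\sigma_*\beta^-$. Write $\beta=[Q]-r[1]$, where $Q$ is an $r'\times r'$ projection over $\mathcal A^\infty(\widehat I)$. Put $Q_{i,j}=\pi_{i,j}(Q)$. We shall choose a level $J$ at the end. Constants denoted by $C$ do not depend on it.

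*Step 1: the levels beyond $J$.* The relation $\beta^+=q\sigma_*\beta^-$ gives, uniformly in $i$ and $j<\ell_i$,

$$Q_{i,j}\oplus\mathrm{Id}_{a_{ij}}\approx Q_{i,j+1}^{\oplus q}\oplus\mathrm{Id},\qquad a_{ij}\le C\,2^{-jn}L_i^n. \tag{7}$$

This also holds for $j=\ell_i$, with $Q_{i,\ell_i+1}=0$, because $Q_{i,\ell_i}$ has bounded size.

Assume $\ell_i\ge J$. Add $q^j$ copies of (7) for each $j$ with $J\le j\le\ell_i$. Put $W_i=\bigoplus_{j>J}Q_{i,j}^{\oplus q^j}$. Since $q^j2^{-jn}=2^{-j}$, we get

$$Q_{i,J}^{\oplus q^J}\oplus W_i\oplus\mathrm{Id}_{a_i'}\approx W_i\oplus\mathrm{Id},\qquad a_i'\le C2^{-J}L_i^n.$$

The matrix $W_i$ has size at most $r'2^{-J}L_i^n$. Adding $1-W_i$ to both sides and using (4) yields

$$Q_{i,J}^{\oplus q^J}\oplus\mathrm{Id}_{a_i''}\approx\mathrm{Id},\qquad a_i''\le C2^{-J}L_i^n. \tag{8}$$

*Step 2: the diagonal class is almost positive.* Let $Q_J$ be the restriction of $Q$ to level $J$. Iterating (6) on the subsystem $\ell_i\ge J$ gives

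$$[P]+rq^J[e_J]=[\Delta]+q^J[\sigma^JQ_J]. \tag{9}$$

Let $\Lambda\subset\mathbb Z^n$ be a grid cube of side $R$, where $R\ge2^J$ is a power of two. Let $t_\Lambda$ denote the sum of the diagonal entries of a matrix over $\Lambda$. For a rapidly localized family $v$,

$$|t_\Lambda(v^\star v)-t_\Lambda(vv^\star)|\le\sum_{x\in\Lambda,\ y\notin\Lambda}\big(\|v(x,y)\|_{\rm HS}^2+\|v(y,x)\|_{\rm HS}^2\big)=O(R^{n-1}).$$

Apply this to a stable equivalence expressing (9). Since $t_\Lambda(\sigma^JQ_J)\le r'2^{-Jn}R^n$, we obtain

$$\sum_{x\in\Lambda}\Delta(x)\ge-r'2^{-J}R^n-O_J(R^{n-1}).$$

Fix $R$ so large that the error term is at most $2^{-J}R^n$, and restrict to the tori with $L_i\ge R$. The function $\Delta+(r'+1)q^Je_J$ then has a nonnegative sum on every grid cube of side $R$.

Translations do not change diagonal classes, so we may move each of these sums to a corner of its cube. The class of this function is therefore that of a diagonal projection $E$. Now (9) becomes

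$$[P]+(r+r'+1)q^J[e_J]=[E]+q^J[\sigma^JQ_J]. \t{}\tag{10}$$

*Step 3: conclusion.* Apply Lemma 6 to (10), and then apply $\pi_i$. The rank of $\pi_i(e_J)$ is $2^{-Jn}L_i^n$, so

$$P_i\oplus\mathrm{Id}_{a_i'''}\approx Q_{i,J}^{\oplus q^J}\oplus\mathrm{Id},\qquad a_i'''\le C2^{-J}L_i^n.$$

Together with (8), this proves the assertion with $a_i=a_i''+a_i'''$, once $J$ is large enough. The tori with $L_i<R$ carry matrices of bounded size, and for them we take $a_i=0$. □

*Proof of Theorem 3 when the sets $K_i$ of Lemma 1 are finite.* If $K_i$ is empty, then $P_i=0$. Otherwise, the projection $P_i'$ has trace $\operatorname{tr}P_i\ge\kappa\#K_i$ and is supported on $K_i$. At least $\kappa\#K_i/2$ of its diagonal entries are therefore at least $\kappa/2$. Lemma 2 gives

$$P_i\approx P_i^1\oplus\mathrm{Id}_{S_i},\qquad \#S_i\ge c\,\#K_i,$$

where $P^1$ is rapidly localized and supported on $K_i$.

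Transport $P_i^1$ by the map of Lemma 3, giving different components to points with the same image. The map is Lipschitz and has bounded fibers, so the new family satisfies the hypotheses of Proposition 2 with $n=12d$.

Take $\varepsilon=2^{-n}c$. Then $a_i\le c\,\#K_i\le\#S_i$. The coordinates which Proposition 2 asks us to add to $P_i^1$ are thus already present in $\mathrm{Id}_{S_i}$, and $P_i\approx\mathrm{Id}$. □

With Section 2.3, this completes the proofs of Theorems 3 and 1.

## 6. Some consequences

### 6.1. General sparseness measures

The class $\mathcal M$ of [16] consists of the nonzero, non-decreasing functions $f$ on $[0,\infty)$ with $f(0)=0$ and $f(t)/t$ non-increasing. Put $\|x\|_f=\sum_kf(|x_k|)$.

**Corollary 1.** *In the setting of Theorem 1, let $d/s<\tau\le1$. Suppose that $f\in\mathcal M$ satisfies $f(\lambda t)\le\lambda^\tau f(t)$ for $0\le\lambda\le1$. Then*

$$\inf_{y=\mathbf Dx}\|x\|_f\asymp\|\widetilde{\mathbf D}^\star y\|_f\asymp\|\mathbf B^\star y\|_f,$$

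*with constants that do not depend on $f$, on $y$ or on the number of atoms.*

*Proof.* The function $f$ is subadditive, and $f(\lambda t)\le(\lambda^\tau+\lambda)f(t)$ for all $\lambda\ge0$. Hence $\|Tx\|_f\le([T]_\tau+[T]_\tau^{1/\tau})\|x\|_f$. We conclude as for (3). □

### 6.2. Complemented subspaces

**Corollary 2.** *Let $\Pi$ be an idempotent matrix of finite rank $N$ on $\mathbb Z^d$, not necessarily self-adjoint. Assume $|\Pi(k,l)|\le C_0(1+|k-l|)^{-s}$ with $s>d$. Then its range has an orthonormal basis $\{u_j\}$ such that*

$$C^{-1}\|c\|_{\ell^p}\le\Big\|\sum_{j=1}^Nc_ju_j\Big\|_{\ell^p}\le C\|c\|_{\ell^p},\qquad1\le p\le\infty,$$

*where $C$ depends only on $d$, $s$ and $C_0$.*

*Proof.* We have $(\Pi+\Pi^\star-1)^2=1+(\Pi-\Pi^\star)^\star(\Pi-\Pi^\star)\ge1$. The orthogonal projection onto the range is $\Pi(\Pi+\Pi^\star-1)^{-1}$, which is therefore $s$-localized. The isometry given by Theorem 3 and its adjoint are bounded on every $\ell^p$ by Schur's test. □

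### 6.3. Uniformly bounded bases

*Proof of Theorem 2.* Let $\nu=\dim_{\mathbb C}M$, and give $M$ the Kähler metric defined by the curvature of $\mathcal L$. It suffices to treat large $k$. The Bergman kernel $\Pi_k$ satisfies the standard estimates (see [27])

$$\Pi_k(x,x)\asymp k^\nu,\qquad |\Pi_k(x,y)|\le Ck^\nu e^{-c\sqrt k\operatorname{dist}(x,y)}.$$

In particular, $N:=\dim H^0(M,\mathcal L^k)\asymp k^\nu$. The normalized reproducing kernels $g_x$ satisfy

$$|u(x)|\asymp k^{\nu/2}|\langle u,g_x\rangle|,\qquad |\langle g_x,g_y\rangle|\le Ce^{-c\sqrt k\operatorname{dist}(x,y)}. \tag{11}$$

Let $\{x_l\}$ be a maximal $\epsilon k^{-1/2}$-separated set, with $\epsilon\le1/2$. Use Cauchy's estimates in a holomorphic trivialization whose weight and its gradient vanish at $x_l$. For a holomorphic section $u$ and $\operatorname{dist}(y,x_l)\le\epsilon k^{-1/2}$, they give

$$\big||u(y)|^2-|u(x_l)|^2\big|\le C\epsilon\,k^\nu\int_{B(x_l,k^{-1/2})}|u|^2.$$

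Integrate this over the Voronoi cells $Y_l$ of the points $x_l$ and sum. Then $\sum_l\operatorname{vol}(Y_l)|u(x_l)|^2$ differs from $\|u\|^2$ by at most $C\epsilon\|u\|^2$. For a small fixed $\epsilon$, the $g_{x_l}$ therefore form a frame with bounds independent of $k$.

Embed $M$ smoothly in some $\mathbb R^d$ and dilate by $\sqrt k$. By (11), condition (1) holds with $s=d+1$, uniformly in $k$. Let $e_1,\dots,e_N$ be the basis given by Theorem 1. Expanding $g_x=\sum_l\langle g_x,g_{x_l}\rangle\tilde g_l$ and using (2) and (11), we find

$$\sum_{j=1}^N|e_j(x)|\le Ck^{\nu/2}\sum_l|\langle g_x,g_{x_l}\rangle|\sum_j|\langle\tilde g_l,e_j\rangle|\le C\sqrt N$$

for every $x\in M$. The sections

$$u_m=N^{-1/2}\sum_{j=1}^Ne^{2\pi ijm/N}e_j,\qquad1\le m\le N,$$

thus form an orthonormal basis bounded by $C$.

For the last assertion, take the hyperplane bundle over $\mathbb{CP}^\nu$. The sections of its $k$-th power are the homogeneous polynomials of degree $k$ on $\mathbb C^{\nu+1}$, and the pointwise norm is the modulus on the unit sphere. The Hardy space is the orthogonal sum of these spaces. □

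## 7. Conclusion

For an intrinsically localized frame with decay $s>d$, redundancy improves $\ell^\tau$ sparseness, $d/s<\tau\le2$, by at most a constant factor over one well chosen orthonormal basis. The factor does not grow with the size of the frame. In this sense the explanation offered in [16] is correct for all such frames, even when topology forbids a basis localized at single positions.

The proof has two limitations. It gives neither numerical constants nor a fast algorithm for the basis. In finite dimension it also relies on the Euclidean geometry of the index set, so it does not settle the $P_\lambda$ problem for projections that are merely bounded on $\ell^1$.
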